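# The exact limit of distribution-free estimation of the minimum mean squared error and other Bayes risks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum mean squared error, the Bayes error and the conditional entropy all have the form

$$L=\mathbf E\{\Phi(P_{Y|X})\}.$$

We determine which assumptions on the conditional distribution allow $L$ to be estimated uniformly over all distributions of $X$. The result covers every continuous $\Phi$ and, subject to a measurability condition, every model whose conditional laws lie in a set that is compact in total variation. The minimax error converges to half the largest difference between the $\Phi$-averages of two mixing distributions that have the same mixture and whose supports the model shatters on common points. Under polynomial regularity conditions, a finite version of this quantity gives the rate up to a polynomial change of the sample size. We deduce necessary and sufficient conditions for the expected conditional covariance, for a mean with missing data, and for the minimum mean squared error under heteroscedastic Gaussian noise.

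**Key words:** Bayes risk, distribution-free estimation, mean squared error, minimax error, mixtures, shattering.

**MSC 2020:** primary 62G08, secondary 62C20, 68Q32.

## 1 Introduction

Let $(X,Y)$ be a random pair, where the feature vector $X$ has an arbitrary distribution $\mu$ on a Borel set $\mathcal X\subseteq\mathbb R^d$. For real $Y$ with regression function $m(x)=\mathbf E\{Y|X=x\}$, the minimum mean squared error

$$L^*=\mathbf E\{(Y-m(X))^2\}=\mathbf E\{\mathbf{Var}(Y|X)\}$$

tells how well the features can predict $Y$. It has to be estimated from independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$.

Devroye, Györfi, Schäfer and Walk [9] showed that no rate can be guaranteed without assumptions. For bounded data, Lipschitz $m$ and $d\ge3$, they obtained the rate $\max\{n^{-1/2},n^{-2/d}\}$ from an inconsistent regression estimate. Other smoothness models have been studied since; see Devroye et al. [8], Aronow and Lopatto [5] and Dobriban et al. [10]. These works give sufficient conditions. We ask exactly which assumptions permit a distribution-free error bound, and how large an error remains when they do not.

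An assumption may concern the regression function, the noise, or both, so we work with the whole conditional distribution. Let $Y$ take values in a Polish space. For a finite signed measure $\nu$, let $\|\nu\|$ be half its total variation. Fix a set $\Theta$ of laws of $Y$ that is compact in this norm. Examples are all laws on a finite set, normal laws with parameters in a compact set, and closed Hölder balls of densities on a cube.

A **model** is a nonempty class $\mathcal M$ of measurable maps $f:\mathcal X\to\Theta$, where $f(x)$ is the law of $Y$ given $X=x$. For measurability we assume that a countable subclass $\mathcal M_0$ approximates every $f\in\mathcal M$ arbitrarily well on every finite set. We assume the same of the classes of real functions below.

Let $\Phi:\Theta\to[0,1]$ be continuous, with modulus of continuity $\omega$. The quantity to be estimated and its **minimax error** are

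$$L=\int\Phi(f(x))\,\mu(dx),\qquad r_n=\inf_{\phi_n}\ \sup_{\mu,\ f\in\mathcal M}\mathbf E|\phi_n-L|,$$

where $\phi_n$ ranges over all estimates. The Bayes risk of any bounded loss has this form after rescaling.

A small example shows that the answer is not governed by whether the conditional distribution can be learned. Let $\mathcal X=[0,1]^2$, and given $X=x$ let $Y$ be normal with mean $m(x)\in[-1,1]$ and variance $v(x)\in[1/2,1]$. Assume that $m$ is nondecreasing in both coordinates. If $v$ is too, the minimax error for $L^*$ stays bounded away from zero. If $v$ is nondecreasing in the first coordinate and nonincreasing in the second, then

$$r_n\asymp\frac{\log\log n}{\log n}.\tag{1}$$

In both models, neither $m$ nor $v$ has a uniformly consistent estimate.

The negative results of Antos, Devroye and Györfi [4], of [9], and of Robins and Ritov [19] rest on one device: conditional laws are assigned at random to many points, so that the sample shows only their mixture. Our main result is that **this device is the only obstruction to uniformly consistent estimation**. Theorem 1 states the lower bound it gives in an arbitrary model, and Theorem 2 provides an estimate that attains it in the limit. This yields a formula for $\lim r_n$ and, under polynomial regularity conditions, the rate up to a polynomial change of $n$ (Theorem 3). Theorems 4 and 5 work out three applications, including (1).

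The estimate is not computationally efficient. The results identify limits and logarithmic rates, but not polynomial exponents such as $2/d$.

Several related theories should be mentioned. Le Cam and Schwartz [13] gave a topological criterion for the existence of consistent estimates. When $\mathcal M$ contains all measurable maps into $\Theta$, our problem becomes the estimation of a linear functional of a mixing distribution, for which Donoho and Liu [11] and Polyanskiy and Wu [17] give sharper rates. Learning $m$ itself is characterized by the fat-shattering dimension; see Alon et al. [2], Bartlett, Long and Williamson [6] and, for the exact scale, Aiyer et al. [1]. Blais, Ferreira Pinto and Harms [7] and Müller, Luo and Barber [16] derive distribution-free lower bounds for testing from shattering or interpolation. We know of no earlier combinatorial characterization for general $\mathcal M$ and $\Phi$.

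## 2 Lower bound by random labelling

For a probability measure $\alpha$ on $\Theta$, write

$$\alpha\Phi=\int\Phi(p)\,\alpha(dp),\qquad \bar\alpha=\int p\,\alpha(dp).$$

A single response drawn from a random law $p\sim\alpha$ has distribution $\bar\alpha$. For $\lambda\ge1$ put

$$g_\lambda(\alpha,\beta)=\alpha\Phi-\beta\Phi-\lambda\|\bar\alpha-\bar\beta\|.$$

For finite nonempty $A,B\subseteq\Theta$, let $\Gamma_\lambda(A,B)$ be the maximum of $g_\lambda(\alpha,\beta)$ over $\alpha$ on $A$ and $\beta$ on $B$.

A sequence $(A_i,B_i)_{i\le N}$ of pairs of nonempty subsets of $\Theta$ is **$\delta$-shattered** if there are points $x_1,\dots,x_N$, not necessarily distinct, with the following property. For every

$$(p_1,\dots,p_N)\in(A_1\times\dots\times A_N)\cup(B_1\times\dots\times B_N),$$

some $f\in\mathcal M$ satisfies $\|f(x_i)-p_i\|\le\delta$ for all $i$. Define

$$\Delta(N,\lambda,\delta)=\sup\ \min_{i\le N}\Gamma_\lambda(A_i,B_i),$$

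where the supremum is over $\delta$-shattered sequences of finite sets. This number lies in $[0,1]$. It is nonincreasing in $N$ and $\lambda$, and nondecreasing in $\delta$.

**Theorem 1** *For all $n,N\ge1$ and $\delta>0$,*

$$r_n\ge\frac12\Delta(N,n,\delta)-\frac{n^2}{4N}-n\delta-\omega(\delta)-\frac1{2\sqrt N}.$$

**Proof.** Take a $\delta$-shattered sequence of finite sets, and let $\alpha_i,\beta_i$ attain $\Gamma_n(A_i,B_i)$. Denote by $a$, $b$ and $t$ the averages over $i$ of $\alpha_i\Phi$, $\beta_i\Phi$ and $\|\bar\alpha_i-\bar\beta_i\|$. Then

$$a-b-nt\ge\min_i\Gamma_n(A_i,B_i).$$

Let $X=x_I$ with $I$ uniform on $\{1,\dots,N\}$. Draw $p_i\sim\alpha_i$ independently and choose a corresponding $f\in\mathcal M$. Under this prior,

$$\mathbf E|L-a|\le\omega(\delta)+\frac1{2\sqrt N}.$$

Let $P$ be the resulting law of the sample. The $\beta_i$ give in the same way a law $P'$ and the same bound on $\mathbf E|L-b|$.

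The $n$ sampled indices are distinct except with probability at most $n^2/(2N)$. Given distinct indices, the law of the responses is within $n\delta$ of the product of the corresponding $\bar\alpha_i$, respectively $\bar\beta_i$. Hence

$$\|P-P'\|\le\frac{n^2}{2N}+2n\delta+nt.$$

Since $|a-b|\le1$, every estimate satisfies

$$\int|\phi_n-a|\,dP+\int|\phi_n-b|\,dP'\ge|a-b|(1-\|P-P'\|)\ge a-b-\|P-P'\|.$$

Combining these inequalities proves the theorem. □

## 3 Estimation of $L$ in an arbitrary model

Let $k(\delta)$ be the smallest dimension of a linear space of signed measures that approximates every $p\in\Theta$ within $\delta/8$. It is finite by compactness. If $Y$ takes finitely many values, it is at most their number.

**Theorem 2** *For all $n,N\ge1$, $\lambda\ge1$ and $0<\delta\le1$,*

$$r_n\le\frac12\Delta(N,\lambda,\delta)+4\omega(\delta)+4\lambda\delta+71\,\lambda\,k(\delta)\left(\frac{N\log^2(9n/\delta)}{n}\right)^{1/3}.$$

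The model enters only through the first term.

In the proof we draw two members of the model from a posterior distribution and reveal their values at a few random points. This hardly changes the predicted law of a new response, so the two draws predict almost the same mixture. If their values of $L$ nevertheless differ, each revealed point destroys a definite fraction of the shattered configurations. There are too few configurations for this to continue.

Revealing random coordinates is an idea of Montanari [15] and Raghavendra and Tan [18]. The number of shattered configurations is used as a potential in Alon et al. [2], [3].

**Proof.** Write $\Delta=\Delta(N,\lambda,\delta)$, $k=k(\delta)$, $\ell=\log(9n/\delta)$ and $\varepsilon=k(N\ell^2/n)^{1/3}$. Then $n^{-1/2}\le\varepsilon$, and we may assume $\varepsilon\le1/2$. Put

$$s_0=k(N^2\ell n)^{1/3},\qquad s=\lceil s_0\rceil.$$

Since $1\le s_0\le\varepsilon^2n$, we have $s\le2s_0\le n/2$. Moreover,

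$$Nk^2\ell/s\le\varepsilon,\qquad\sqrt{sk\ell/n}\le\sqrt2\,\varepsilon.\tag{2}$$

Let $Q$ be a maximal subset of $\Theta$ with pairwise distances greater than $\delta/2$. For $p\in\Theta$ choose $[p]\in Q$ within $\delta/2$ of $p$. For $p\in Q$ choose $\tilde p$ within $\delta/8$ of $p$ in the $k$-dimensional space. The $\tilde p$ lie in the unit ball and are more than $\delta/4$ apart. A volume comparison gives $q:=|Q|\le(9/\delta)^k$, so $\log q\le k\ell$.

*Step 1: Reduction to a finite problem.* Fix $0<\rho\le\delta/2$ and a measurable map from $\Theta$ to a finite subset of $\Theta$ that moves no law by more than $\rho$. Given $x_1,\dots,x_n$, let $K\subseteq\Theta^n$ consist of the coordinatewise images of the vectors $(f(x_1),\dots,f(x_n))$, $f\in\mathcal M_0$. The set $K$ depends measurably on the points and has finitely many possible values.

For each such $K$, consider the problem of estimating

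$$L(w)=\frac1n\sum_{i=1}^n\Phi(w_i),\qquad w\in K,$$

from independent $Y_i\sim w_i$. Choose a $[0,1]$-valued rule whose maximal risk is within $\rho$ of the minimax risk. Our estimate applies the rule belonging to $K(X_1,\dots,X_n)$.

The true vector of conditional laws is coordinatewise within $2\rho$ of a member of $K$. Thus the error of our estimate exceeds the largest of these minimax risks by at most

$$\rho+2n\rho+\omega(2\rho)+\frac1{2\sqrt n}.$$

We may let $\rho\to0$. By the minimax theorem for a finite parameter set, it remains to show that every prior on $K$ has Bayes risk at most

$$\Delta/2+4\omega(\delta)+4\lambda\delta+70\lambda\varepsilon.\tag{3}$$

Auxiliary randomization is allowed, because the loss is convex.

*Step 2: Two posterior draws.* Let $w$ follow the prior. Independently of $w$ and the responses, take a uniform permutation $I_1,\dots,I_n$ of $\{1,\dots,n\}$ and an independent uniform $T\in\{0,\dots,\lceil n/2\rceil-1\}$. Put

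$$H_t=(I_i,Y_{I_i})_{i\le t},\qquad H=H_T,\qquad J_j=I_{n+1-j}\quad(1\le j\le s).$$

Draw $w'$ from the conditional law of $w$ given $H$, independently of everything else given $H$. Then $w$, $w'$ and $J=(J_1,\dots,J_s)$ are conditionally independent given $H$, and $(H,J,w')$ has the law of $(H,J,w)$.

If $\xi,\xi'$ are independent and bounded, with common quantile function $F$, then

$$\mathbf E|\xi-F(1/2)|=2\int_{1/2}^1\!\int_0^{1/2}(F(y)-F(z))\,dz\,dy\le\frac\Delta2+2\mathbf E(\xi-\xi'-\Delta)_+.$$

So the conditional median of $L(w)$ given $H$ has risk at most

$$\frac\Delta2+2\,\mathbf E(L(w)-L(w')-\Delta)_+.\tag{4}$$

Let $L_0(w)=\lfloor nL(w)\rfloor/n$ and

$$Z_j=\big(L_0(w),[w_{J_1}],\dots,[w_{J_{j-1}}]\big).$$

Let $\alpha_j$ be the conditional law of $[w_{J_j}]$ given $(H,J_{\le j},Z_j)$. Define $Z_j'$ and $\beta_j$ in the same way from $w'$, and put $\mathcal A_j=\sigma(H,J_{\le j},Z_j,Z'_j)$. Given $\mathcal A_j$, the pair $([w_{J_j}],[w'_{J_j}])$ has law $\alpha_j\otimes\beta_j$.

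*Step 3: The two mixtures are close.* The variable $Z_j$ has at most $(n+1)q^{s-1}\le e^{sk\ell}$ values. The chain rule for mutual information gives

$$\sum_{t=0}^{\lceil n/2\rceil-1}\mathbf I(Z_j;Y_{I_{t+1}}\mid H_t,I_{t+1},J_{<j})\le sk\ell.$$

Exchanging positions $t+1$ and $n+1-j$ of the permutation preserves its law and leaves $H_t$, $J_{<j}$ and $Z_j$ unchanged. We may therefore replace $I_{t+1}$ by $J_j$ in each term. Averaging over $t$,

$$\mathbf I(Z_j;Y_{J_j}\mid H,J_{\le j})\le2sk\ell/n.$$

The conditional law of $Y_{J_j}$ given $(H,J_{\le j},Z_j)$ is the conditional mean of $w_{J_j}$, which is within $\delta/2$ of $\bar\alpha_j$. Let $\nu_j$ be the conditional law of $Y_{J_j}$ given $(H,J_{\le j})$. Pinsker's inequality yields

$$\mathbf E\|\bar\alpha_j-\nu_j\|\le\delta/2+\sqrt{sk\ell/n}.$$

The same bound holds for $\bar\beta_j$, with the same $\nu_j$. By (2),

$$\mathbf E\|\bar\alpha_j-\bar\beta_j\|\le\delta+3\varepsilon.\tag{5}$$

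*Step 4: Counting shattered configurations.* Put

$$e_j=(g_\lambda(\alpha_j,\beta_j)-\Delta-\lambda\delta)_+,\qquad\tau_j=\frac{e_j}{4\lambda}\le\frac14.$$

Call a pair $(A,B)$ of nonempty subsets of $Q$ *critical* if $|A|,|B|\le k+2$ and $\Gamma_\lambda(A,B)>\Delta$. We first prove the following claim.

(∗) *If $e_j>0$, $\alpha_j(A')\ge1-\tau_j$ and $\beta_j(B')\ge1-\tau_j$, then some critical pair has $A\subseteq A'$ and $B\subseteq B'$.*

Conditioning $\alpha_j$ on $A'$ and $\beta_j$ on $B'$ lowers $g_\lambda$ by at most $2\tau_j+2\lambda\tau_j\le e_j$. By Carathéodory's theorem, each conditioned measure can be replaced by one on at most $k+2$ of its atoms with the same mean of $(\tilde p,\Phi(p))$. This moves each mixture by at most $\delta/4$. The resulting value of $g_\lambda$ is at least $\Delta+\lambda\delta/2$, which proves (∗).

A *box* is a set $S\subseteq\{1,\dots,n\}$, possibly empty, together with critical pairs $(A_i,B_i)_{i\in S}$. Say that $U\subseteq K$ *realizes* $\prod_SA_i$ if every element of this product equals $([u_i])_{i\in S}$ for some $u\in U$. Let

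$$U_j=\{u\in K:[u_{J_i}]=[w_{J_i}]\text{ for all }i\le j\},$$

and define $U'_j$ likewise from $w'$. Let $M_j$ be the number of boxes such that $S$ avoids $J_1,\dots,J_j$, the set $U_j$ realizes $\prod_SA_i$, and $U_j'$ realizes $\prod_SB_i$. The empty box always counts, so $1\le M_j\le M_{j-1}$.

A box counted by $M_0$ is a $\delta$-shattered sequence, because $\delta/2+\rho\le\delta$. By the definition of $\Delta$, it has $|S|<N$. Hence

$$\log M_0\le N\log(1+nq^{2k+4})\le7Nk^2\ell.$$

Consider a box counted by $M_{j-1}$ with $J_j\notin S$. Let $A'$ be the set of $a\in Q$ for which $\{u\in U_{j-1}:[u_{J_j}]=a\}$ realizes $\prod_SA_i$. Define $B'$ in the same way from $U'_{j-1}$ and $\prod_SB_i$. Given $\mathcal A_j$, the box is still counted by $M_j$ with probability $\alpha_j(A')\beta_j(B')$.

Suppose this probability exceeds $1-\tau_j$. Then $e_j>0$, and (∗) extends the box by a critical pair at $J_j$. The extended box is also counted by $M_{j-1}$, and different boxes have different extensions.

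Let $n_1$ be the number of boxes of this kind, and $n_2$ the number of the other boxes counted by $M_{j-1}$ that avoid $J_j$. Then $M_{j-1}\ge2n_1+n_2$, and therefore

$$\mathbf E\{M_j|\mathcal A_j\}\le n_1+(1-\tau_j)n_2\le(1-\tau_j)M_{j-1}.$$

By Jensen's inequality, $\mathbf E\log M_j\le\mathbf E\log M_{j-1}-\mathbf E\tau_j$. Summing gives $\sum_{j\le s}\mathbf Ee_j\le28\lambda Nk^2\ell$. By (2), some $j$ has $\mathbf Ee_j\le28\lambda\varepsilon$. For this $j$, (5) implies

$$\mathbf E(\alpha_j\Phi-\beta_j\Phi-\Delta)_+\le2\lambda\delta+31\lambda\varepsilon.\tag{6}$$

*Step 5: Conclusion.* The event $G=\{L_0(w)-L_0(w')>\Delta\}$ belongs to $\mathcal A_j$, so

$$\mathbf E\{1_G\,\alpha_j\Phi\}=\mathbf E\{1_G\,\Phi([w_{J_j}])\}.$$

Given $(H,w,w')$, the index $J_j$ is uniform on the positions not listed in $H$. These positions form a uniformly chosen subset of size at least $n/2$, independent of $w$. The average of $\Phi(w_i)$ over them thus differs from $L(w)$ by at most $n^{-1/2}$ in expectation. Consequently

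$$\big|\mathbf E\{1_G(\alpha_j\Phi-L(w))\}\big|\le\omega(\delta)+n^{-1/2},$$

and likewise for $\beta_j$ and $w'$. Since $0\le L-L_0\le1/n$, we get from (6)

$$\mathbf E(L(w)-L(w')-\Delta)_+\le2\lambda\delta+31\lambda\varepsilon+2\omega(\delta)+4n^{-1/2}.$$

Substituting in (4) gives (3). □

Theorem 1 takes $N$ of order $n^2$, whereas Theorem 2 allows $N$ of order $n$. Neither order can be improved, even for $L^*$ with binary $Y$.

For the first, let $\mathcal X$ have $D$ points, and let $m$ be either $\{0,1\}$-valued or identically $1/2$. Then $\Delta(D,\lambda,\delta)=1/4$. Yet once $n\gg\sqrt D$, looking for a point that occurs with both labels finds $L^*$ with high probability.

For the second, let $\mathcal X=[0,1]$, and let $m(x)$ be either identically $1/2$ or one of the first $2^D$ binary digits of $x$. The model has $2^D+1$ members, so at most $D$ of the $A_i$, and at most $D$ of the $B_i$, can have diameter above $2\delta$. Thus $\Delta(2D+1,1,\delta)\le\delta^2$. Under uniform $\mu$, the $\chi^2$-divergence of the mixture over digits from the constant case is $(2^n-1)/2^D$. Hence $r_n\ge1/16$ for $n\le D$.

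## 4 The limit of the minimax error

Call a pair $(A,B)$ **free** if the sequence consisting of $N$ copies of $(A,B)$ is $\delta$-shattered for every $N$ and every $\delta>0$. Put

$$\Delta^*=\sup\{\alpha\Phi-\beta\Phi:\ \bar\alpha=\bar\beta\ \text{ and }\ (\operatorname{supp}\alpha,\operatorname{supp}\beta)\text{ is free}\},$$

where $\alpha,\beta$ range over the Borel probability measures on $\Theta$.

**Theorem 3** *For every model and every continuous $\Phi$,*

$$\lim_{n\to\infty}r_n=\frac{\Delta^*}2.$$

*In particular, $L$ has a uniformly consistent estimate if and only if $\Delta^*=0$.*

*Assume in addition that $\Phi$ is Hölder continuous and that $k(\delta)$ is bounded by a polynomial in $1/\delta$. Put $\Delta_n=\Delta(n^3,n,n^{-2})$. Then there are $a,C>0$ and an integer $b$, not depending on the model, such that for all $n$*

$$r_{n^b}-Cn^{-a}\le\frac{\Delta_n}2\le r_n+Cn^{-a}.\tag{7}$$

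By (7), $r_n$ decays at least polynomially if and only if $\Delta_n$ does. If one of them has a logarithmic order such as (1), the other has the same order.

**Proof.** Substituting $N=n^3$, $\lambda=n$ and $\delta=n^{-2}$ in Theorems 1 and 2 gives (7).

Let $\Delta_\infty$ be the infimum of $\Delta(N,\lambda,\delta)$ over all three arguments. Letting $N\to\infty$ and $\delta\to0$ in Theorem 1 gives $r_n\ge\Delta_\infty/2$. In Theorem 2, let first $n\to\infty$, then $\delta\to0$, and then $N,\lambda\to\infty$. This shows $r_n\to\Delta_\infty/2$. It remains to prove $\Delta_\infty=\Delta^*$.

Let $\alpha,\beta$ be as in the definition of $\Delta^*$. Rounding them to finite nets of their supports changes $g_\lambda$ arbitrarily little, and the two nets form a free pair. Hence $\Delta_\infty\ge\Delta^*$.

Conversely, fix an integer $j$. There are arbitrarily long $(1/j)$-shattered sequences with all $\Gamma_j(A_i,B_i)\ge\Delta_\infty-1/j$. The nonempty closed subsets of $\Theta$ form a compact space in the Hausdorff metric. So a long enough sequence has $j$ pairs within distance $1/j$ of one of its pairs, say $(A^j,B^j)$. Then $j$ copies of $(A^j,B^j)$ are $(2/j)$-shattered. Measures $\alpha^j,\beta^j$ attaining $\Gamma_j(A^j,B^j)$ satisfy

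$$\alpha^j\Phi-\beta^j\Phi\ge\Delta_\infty-1/j,\qquad\|\bar\alpha^j-\bar\beta^j\|\le2/j.$$

Along a subsequence, the sets converge to $A,B$ and the measures converge weakly to $\alpha,\beta$. The pair $(A,B)$ is free and contains the two supports. For every Borel set $E$ the map $p\mapsto p(E)$ is continuous, so $\bar\alpha=\bar\beta$. Hence $\Delta^*\ge\alpha\Phi-\beta\Phi\ge\Delta_\infty$. □

The formula simplifies for binary $Y$ and concave $\Phi$, which includes the Bayes error. Identify a law with its mean. Let $[a,b]$ be the convex hull of $\operatorname{supp}\beta$. If $a=b$, then $\alpha\Phi\le\beta\Phi$ by Jensen's inequality. Otherwise let $h$ be the affine function that agrees with $\Phi$ at $a$ and $b$. Then

$$\alpha\Phi-\beta\Phi\le\int(\Phi-h)\,d\alpha,$$

and $\Phi\le h$ outside $[a,b]$. So it suffices to consider free pairs $(\{c\},\{a,b\})$ with $a\le c\le b$. For $L^*$ this gives

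$$\lim_{n\to\infty} r_n=\tfrac12\sup\{(c-a)(b-c):a\le c\le b,\ (\{c\},\{a,b\})\text{ is free}\}.$$

The same limit holds for $Y\in[0,1]$ when only $m$ is restricted. Indeed, $L^*=\mathbf E\{m(X)(1-m(X))\}-\mathbf E\{Y(1-Y)\}$, and replacing $Y$ by a Bernoulli variable with success probability $Y$ preserves $m$.

The remaining applications use pairs in which neither set is a single law.

## 5 Estimation with two regression functions

A class $\mathcal F$ of real functions **$\gamma$-fat-shatters** $x_1,\dots,x_N$ if there are levels $t_i$ such that, for every $\sigma\in\{-1,1\}^N$, some $f\in\mathcal F$ satisfies $\sigma_i(f(x_i)-t_i)\ge\gamma$ for all $i$. Let $D(\gamma,\gamma')$ be the supremum of the sizes of the sets that are both $\gamma$-fat-shattered by $\mathcal F$ and $\gamma'$-fat-shattered by $\mathcal G$. This is the mutual fat-shattering dimension, introduced by Hu and Peale [12] for comparative learning.

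Robins and Ritov [19] showed that a mean with missing data has no uniformly consistent estimate if both the observation probability and the regression function are unrestricted. Doubly robust methods succeed when one of the two can be learned. Part (b) below gives the exact condition, which can hold when neither can be learned.

**Theorem 4**

*(a) Let $Y,Y'\in[0,1]$ have regression functions in classes $\mathcal F,\mathcal G$ with values in $[1/4,3/4]$, and let $L=\mathbf E\{\mathbf{Cov}(Y,Y'|X)\}$. Then, with $\sup\emptyset=0$,*

$$\lim_{n\to\infty}r_n=\sup\{\gamma\gamma':D(\gamma,\gamma')=\infty\}.$$

*(b) Let $(X,R,RY)$ be observed, where $R\in\{0,1\}$ and $Y\in[0,1]$. Assume that $\mathbf P\{R=1|X=\cdot\}$ lies in a class $\mathcal F$ with values in $[\pi_0,1]$, $\pi_0>0$, and that $m=\mathbf E\{Y|X=\cdot,R=1\}$ lies in a class $\mathcal G$ with values in $[0,1]$. Let $L=\mathbf E\{m(X)\}$. Then $r_n\to0$ if and only if $D(\gamma,\gamma)<\infty$ for all $\gamma>0$.*

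*In both cases, for $0<\gamma\le1$,*

$$r_n\le C\gamma+C\left(\frac{(D(\gamma,\gamma)+1)\log^2(2n/\gamma)}n\right)^{1/3},\tag{8}$$

*where $C$ is absolute in (a) and depends only on $\pi_0$ in (b).*

We need a lemma, whose proof is the counting argument of [2].

**Lemma 1** *Let $\mathcal F,\mathcal G$ be uniformly bounded with $D(\gamma,\gamma')=\infty$. Then there are numbers with $b-a\ge2\gamma$ and $b'-a'\ge2\gamma'$ that have the following property. For all $N$ and $\delta>0$, there are $N$ points on which $\mathcal F$ approximates every vector in $\{a,b\}^N$, and $\mathcal G$ every vector in $\{a',b'\}^N$, within $\delta$.*

**Proof.** Take $M$ points fat-shattered by both classes. Round the $2^M$ shattering functions of $\mathcal F$ to a grid with $q$ points and mesh $\delta<\min\{\gamma,\gamma'\}$. Any two of the rounded vectors differ by at least $2\gamma-\delta$ in some coordinate. A *pattern* of a family of these vectors is a product $\prod_{i\in S}\{a_i,b_i\}$, with all $b_i-a_i\ge2\gamma-\delta$, that is contained in the restriction of the family to $S$.

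We claim that a family of $(2Mq^2)^t$ vectors has at least $2^t$ patterns. For $t=0$ take the empty pattern. For $t\ge1$, split the family into pairs. By the pigeonhole principle, $(2Mq^2)^{t-1}$ pairs are separated at the same coordinate by the same two values. This gives two subfamilies, each constant at that coordinate. Every pattern common to both extends by that coordinate, so the family has at least as many patterns as the two subfamilies have in total. The claim follows by induction.

At most $(1+Mq^2)^N$ patterns have $|S|<N$, whereas $t$ can be taken of order $M/\log M$. Thus arbitrarily large patterns occur. Repeat the argument for $\mathcal G$ inside $S$, and pass to a subset on which the four grid values are constant. Finally let $N\to\infty$ and $\delta\to0$ along a sequence for which these values converge. □

In the other direction we use the following observation. Suppose that $u,v$ are Lipschitz functions on $\Theta$ with $u\circ f\in\mathcal F$ and $v\circ f\in\mathcal G$ for all $f\in\mathcal M$. Choose $c_0\le1$ so that a change of $c_0\gamma$ in $p$ changes $u(p)$ and $v(p)$ by at most $\gamma$.

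(∗∗) *In a $c_0\gamma$-shattered sequence, the points $x_i$ for which $u$ varies by more than $4\gamma$ on $A_i$ are $\gamma$-fat-shattered by $\mathcal F$. The same holds with $B_i$ in place of $A_i$, and with $v,\mathcal G$ in place of $u,\mathcal F$.*

**Proof of Theorem 4.** Replace $Y$ and $Y'$ by Bernoulli variables with these success probabilities, generated independently. This preserves $L$ and the assumptions, so we may take the responses to be binary. Let $u(p),v(p)$ be the two parameters restricted by $\mathcal F$ and $\mathcal G$. In (a), $\Theta$ consists of all laws on $\{0,1\}^2$ and $\Phi$ is the covariance plus $1/4$. In (b), $\Theta$ consists of the laws with $u\ge\pi_0$, and $\Phi=v$. Direct calculation gives

$$\alpha\Phi=\Phi(\bar\alpha)-\mathbf{Cov}_\alpha(u,v)\ \text{ in (a)},\qquad\alpha\Phi=\Phi(\bar\alpha)-\frac{\mathbf{Cov}_\alpha(u,v)}{u(\bar\alpha)}\ \text{ in (b)}.\tag{9}$$

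Let $\lambda\ge1$ be a Lipschitz constant of $\Phi$, and take $\delta=c_0\gamma$ and $N=2D(\gamma,\gamma)+1$. By (∗∗), a $\delta$-shattered sequence of length $N$ has an index $i$ such that, on each of $A_i$ and $B_i$, one of $u,v$ varies by at most $4\gamma$. By (9), $\Gamma_\lambda(A_i,B_i)\le C\gamma$. Theorem 2 now gives (8), and with it the sufficiency in (b).

For the necessity in (b), take $a,b,a',b'$ from Lemma 1. Let $\delta_{u,v}$ denote the unit mass at the law with parameters $u,v$. The signed measure

$$\frac{\delta_{a,b'}-\delta_{a,a'}}a-\frac{\delta_{b,b'}-\delta_{b,a'}}b$$

annihilates $1$, $u$ and $uv$, but gives $v$ a positive integral. Its normalized positive and negative parts therefore have the same mixture and different $\Phi$-averages. Their supports form a free pair, so $\Delta^*>0$.

In (a), denote the supremum by $\kappa$. Let $\alpha$ be supported on one set of a free pair, and let $u,v$ have ranges of lengths $2\gamma_0,2\gamma_0'$ on that set. Then $D(\gamma,\gamma')=\infty$ whenever $0<\gamma<\gamma_0$ and $0<\gamma'<\gamma'_0$. Hence $|\mathbf{Cov}_\alpha(u,v)|\le\gamma_0\gamma_0'\le\kappa$, and (9) gives $\Delta^*\le2\kappa$.

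Conversely, let $D(\gamma,\gamma')=\infty$ and apply Lemma 1. Put $c=(b-a)(b'-a')/4$, so that $\gamma\gamma'\le c\le1/16$. Binary variables with any means in $[1/4,3/4]$ can be given covariance $c$ or $-c$. Let $\alpha$ be uniform on the two laws with means $(a,b')$, $(b,a')$ and covariance $c$. Let $\beta$ be uniform on those with means $(a,a')$, $(b,b')$ and covariance $-c$.

The two supports form a free pair. The mixtures have the same means and covariance zero, so they are equal. Therefore $\Delta^*\ge2c\ge2\gamma\gamma'$. Thus $\Delta^*=2\kappa$, and Theorem 3 completes the proof. □

## 6 Estimation of $L^*$ under Gaussian noise

Given $X=x$, let $Y$ be normal with mean $m(x)$ and variance $v(x)$. Assume that $m\in\mathcal F$ and $v\in\mathcal G$, where $\mathcal F$ and $\mathcal G$ are convex classes with values in $[-1,1]$ and $[1/2,1]$. Then $L^*=\mathbf E\{v(X)\}$.

For constant variance and unrestricted $m$ this is a deconvolution problem, where logarithmic rates are familiar (cf. Matias [14]). The moment comparison and the quadrature below follow Wu and Yang [20]. Theorem 2 carries these one-dimensional calculations over to arbitrary classes.

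**Theorem 5**

*(a) $r_n\to0$ if and only if $D(\gamma,\gamma)<\infty$ for all $\gamma>0$.*

*(b) If $D(\gamma,\gamma)$ is bounded by a polynomial in $1/\gamma$, then $r_n=O(\log\log n/\log n)$.*

*(c) If $\mathcal F$ fat-shatters arbitrarily large sets at some fixed scale and $\mathcal G$ contains two different constants, then $r_n\ge c\log\log n/\log n$ for some $c>0$ and all large $n$.*

**Proof.** Here $\Theta=\{\mathcal N(u,v):|u|\le1,\ 1/2\le v\le1\}$ and $\Phi=v$. On $\Theta$, total variation is equivalent up to constants to the distance between parameters. Hence $\omega(\delta)\le C\delta$ and $k(\delta)\le C\delta^{-2}$.

*Upper bounds.* Let $\lambda$ be large, $\gamma=\lambda^{-2}$, $\delta=c_0\gamma$ and $N=4D(\gamma,\gamma)+1$. Consider a $\delta$-shattered sequence of length $N$. There are four ways to choose one of $A_i,B_i$ on which $u$ varies by more than $4\gamma$ and one on which $v$ does. By (∗∗), each occurs for at most $D(\gamma,\gamma)$ indices. So for some $i$, either $u$ varies by at most $4\gamma$ on each of $A_i,B_i$, or $v$ does.

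Take $\alpha,\beta$ attaining $\Gamma_\lambda(A_i,B_i)$, and move their atoms so that this parameter is constant under each of them. This changes $g_\lambda$ by at most $C/\lambda$. If the new value of $g_\lambda$ is positive, then $\|\bar\alpha-\bar\beta\|\le1/\lambda$. The Cauchy–Schwarz inequality then gives, for every polynomial $h$,

$$\Big(\int h\,d(\bar\alpha-\bar\beta)\Big)^2\le\frac2\lambda\int h^2\,d(\bar\alpha+\bar\beta).\tag{10}$$

If the means are constant, $\alpha\Phi$ and $\beta\Phi$ are the variances of $\bar\alpha$ and $\bar\beta$. By (10) they differ by at most $C\lambda^{-1/2}$.

If the variances are constant, let them be $v+\eta$ under $\alpha$ and $v$ under $\beta$, with $\eta>0$. Let $\xi$ be standard normal, $j=\lceil6/\eta\rceil$ and $h(y)=\mathbf E(y+\mathrm i\sqrt v\,\xi)^{2j}$. This real polynomial has mean $u^{2j}$ under $\mathcal N(u,v)$. Therefore

$$\int h\,d\bar\beta\le1,\qquad\int h\,d\bar\alpha=\int\mathbf E(u+\sqrt\eta\,\xi)^{2j}\,d\alpha\ge\eta^jj!\ge2.$$

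Gaussian moment bounds give $\int h^2\,d(\bar\alpha+\bar\beta)\le(Cj)^{2j}$. By (10), $\lambda\le2(Cj)^{2j}$, which implies $\eta\le C'\log\log\lambda/\log\lambda$.

In both cases

$$\Delta(N,\lambda,\delta)=O(\log\log\lambda/\log\lambda).$$

Theorem 2 now gives the sufficiency in (a). Taking $\lambda$ to be a sufficiently small power of $n$ gives (b).

*Necessity in (a).* By Lemma 1 and convexity, there is a nondegenerate rectangle $A$ of parameters such that $(A,A)$ is free. Let $\psi\ge0$ be smooth, nonzero and supported in its interior, and put

$$\nu=\big(\partial_v\psi+\tfrac12\partial_u^2\psi\big)\,du\,dv.$$

The normal density $\varphi$ satisfies $\partial_v\varphi=\frac12\partial_u^2\varphi$. Integration by parts shows that $\nu$ has total mass zero and mixture zero, while $\int v\,d\nu=-\int\psi<0$. Its normalized negative and positive parts give $\Delta^*>0$.

*Proof of (c).* Apply Lemma 1 with both classes equal to $\mathcal F$. By convexity there are $a<b$ such that $\mathcal F$ approximates $[a,b]^N$ arbitrarily well on suitable points, for every $N$. Also, $\mathcal G$ contains all constants in some interval $[v,v+\eta_0]$ with $\eta_0>0$.

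For large $j$ put $u_0=(a+b)/2$ and $\eta=(b-a)^2/(16j)$. Let $\alpha$ be the unit mass at $\mathcal N(u_0,v+\eta)$. Let $\beta$ be the law of $\mathcal N(U,v)$, where $U$ follows the $j$-point Gauss–Hermite quadrature rule for $\mathcal N(u_0,\eta)$. The nodes lie within $2\sqrt{j\eta}$ of $u_0$, hence in $[a,b]$. So the two supports form a free pair.

The quadrature matches the first $2j-1$ moments. Its central moments have absolute value at most one, and the $i$th central moment of $\mathcal N(u_0,\eta)$ has square at most $\eta^ii!$. Expanding the densities of $\bar\alpha$ and $\bar\beta$ relative to $\mathcal N(u_0,v)$ in Hermite polynomials gives

$$4\|\bar\alpha-\bar\beta\|^2\le\sum_{i\ge2j}\frac{2(1+\eta^ii!)}{i!\,v^i}\le(C/j)^{2j}.$$

For $j=\lceil3\log n/\log\log n\rceil$ and large $n$, the distance is at most $n^{-2}$. Thus $g_n(\alpha,\beta)\ge\eta-1/n$. Theorem 1, with $N\to\infty$ and $\delta\to0$, yields $r_n\ge(\eta-1/n)/2$. □

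We return to the example of the introduction. If $m$ and $v$ are both nondecreasing in both coordinates, the two classes fat-shatter every finite subset of the antidiagonal at a fixed scale. By (a), $\lim r_n>0$.

In the second model, the Erdős–Szekeres theorem shows that any $N$ points contain at least $\sqrt N$ points forming a chain for one of the two orders. Monotone functions with a range of length at most two $\gamma$-fat-shatter at most $1/\gamma$ points of a chain. Hence $D(\gamma,\gamma)\le\gamma^{-2}$, and (b) and (c) give (1).
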